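# A Short Proof of the Bounds on Approximate Steepest Descent in Exponential Families

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Cesa-Bianchi, Krogh, and Warmuth determined, within a factor of two, the likelihood gained in one iteration of an approximate steepest descent strategy for exponential families. Their theorem is a chain of four inequalities, each with its own proof. We obtain the whole chain, with the same hypotheses and constants, by bounding the slope of the objective along the step and integrating once. As a corollary, each iteration moves closer to the maximum likelihood parameter, which answers a question of those authors.**

*Index Terms*—**Exponential families, maximum likelihood, relative entropy, steepest descent.**

## I. Introduction

Suppose that a density from an exponential family is to be fitted to a sample $x_1,\dots,x_m$ by maximum likelihood. Cesa-Bianchi, Krogh, and Warmuth [1] studied a gradient strategy for this task, which originates in [2]. Their main result [1, Theorem 1] bounds the progress of each iteration from both sides in terms of the norm of the gradient. In this note we give a simpler proof of that result.

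The original proof first rewrites the progress as the logarithm of an exponential moment. For the lower bound it replaces the exponential by a chord and evaluates the resulting hyperbolic expression, a method also used for boosting in [3]. The upper bound comes from Jensen's inequality. The two remaining inequalities come from Taylor's theorem and from an appendix that studies an auxiliary function. We use none of these steps. Our proof rests on one estimate: a random variable in $[-1,1]$ with mean $g$ has variance between $0$ and $1-g^2$.

The ingredients have precedents. Bounding a variance under exponential tilting and then integrating is a standard proof of Hoeffding's lemma [4, Lemma 2.2]. The bound $1-g^2$ is a special case of the Bhatia–Davis inequality [5]. The closest work is on boosting. Rudin, Schapire, and Daubechies [6, (4.2)] write the progress exactly as an integral of $\tanh$ when the classifiers are $\pm1$-valued. Lykov, Muzychka, and Vaninsky [7] write it as the integral of a mean whose derivative is minus a variance. Our contribution is to combine these ideas into a single comparison that gives all four inequalities. No result from these papers is assumed below.

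We use the notation of [1]. Densities are taken with respect to a fixed finite measure on a measurable space $(X,\mathscr B)$. Given a reference density $q^0$ and a vector $\phi=(\phi_1,\dots,\phi_d)$ of bounded measurable basis functions, put, for $\theta\in\mathbb R^d$,

$$q_\theta=q^0e^{\theta\cdot\phi-\psi(\theta)},\qquad \psi(\theta)=\ln\int_X e^{\theta\cdot\phi}q^0 .$$

The model mean and the sample mean of $\phi$ are

$$\alpha(\theta)=E_{q_\theta}[\phi],\qquad \tilde\alpha=\frac1m\sum_{i=1}^m\phi(x_i).$$

Up to an additive constant, the log-likelihood is $-mF(\theta)$, where $F(\theta)=\psi(\theta)-\theta\cdot\tilde\alpha$. As $\phi$ is bounded, we may differentiate under the integral sign. This gives $\nabla\psi=\alpha$, hence $\nabla q_\theta=(\phi-\alpha(\theta))q_\theta$, and so the familiar formulas

$$\nabla F(\theta)=\alpha(\theta)-\tilde\alpha,\qquad \nabla^2F(\theta)=\operatorname{Cov}_{q_\theta}(\phi). \tag{1}$$

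As in [1], let $\hat\theta$ be a maximum likelihood parameter, so that $\alpha(\hat\theta)=\tilde\alpha$. The relative entropy $D(p\|p')=\int_X p\ln(p/p')$ then satisfies

$$D(q_{\hat\theta}\|q_\theta)=(\hat\theta-\theta)\cdot\tilde\alpha-\psi(\hat\theta)+\psi(\theta)=F(\theta)-F(\hat\theta). \tag{2}$$

## II. Description of the Strategy

The basis functions are normalized as in [1]: $\phi$ takes values in the cube $[-1/(2\sqrt d),\,1/(2\sqrt d)]^d$, and the vacuous case in which $\phi$ is almost surely constant under $q^0$ is excluded. The cube has Euclidean diameter $1$, attained only between opposite vertices. Since $\phi$ is not almost surely constant, its mean $\alpha(\theta)$ is never a vertex. Thus, for all $x$ and $\theta$,

$$\|\tilde\alpha-\phi(x)\|\le1,\qquad \|\tilde\alpha-\alpha(\theta)\|<1. \tag{3}$$

The strategy starts at $\theta^0=0$ and produces the densities $q^t=q_{\theta^t}$. At iteration $t$ let

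$$G=\|\nabla D(q_{\hat\theta}\|q^t)\|=\|\tilde\alpha-\alpha(\theta^t)\|,$$

where the gradient is that of (2) at $\theta=\theta^t$. If $G=0$, the parameter is left unchanged. Otherwise it moves a distance $\lambda$ along the unit vector $u$ of steepest descent:

$$\theta^{t+1}=\theta^t+\lambda u,\qquad \lambda=\tanh^{-1}G,\qquad u=\frac{\tilde\alpha-\alpha(\theta^t)}{G}. \tag{4}$$

## III. Analysis

Write $D_t=D(q_{\hat\theta}\|q^t)$. By (2), the difference $D_t-D_{t+1}$ is the gain in log-likelihood per sample point. The following is the full statement of [1, Theorem 1].

*Theorem 1:* For every $t\ge0$,

$$\frac{G^2}{2}\;\le\;\frac12\ln\frac1{1-G^2}\;\le\;D_t-D_{t+1}\;\le\;G\tanh^{-1}G\;\le\;\ln\frac1{1-G^2}. \tag{5}$$

*Proof:* If $G=0$, every term vanishes, so let $G>0$. Put $Z=u\cdot(\tilde\alpha-\phi)$, and let $E_s$ denote expectation under $q_{\theta^t+su}$. By (1), the rate of descent at distance $s$ along the step is

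$$g(s)=-\frac{d}{ds}F(\theta^t+su)=E_s[Z].$$

Thus $g(0)=G$ and $D_t-D_{t+1}=\int_0^\lambda g(s)\,ds$. By (3), $|Z|\le1$ and $|g|<1$. By (1) again, $-g'$ is the variance of $Z$, so

$$0\le-g'(s)=E_s[Z^2]-g(s)^2\le1-g(s)^2. \tag{6}$$

This says that $\tanh^{-1}g$, which starts at $\lambda$, has derivative $g'/(1-g^2)$ in $[-1,0]$. Hence, for $0\le s\le\lambda$,

$$\Bigl(1-\frac s\lambda\Bigr)G\;\le\;\tanh(\lambda-s)\;\le\;g(s)\;\le\;G, \tag{7}$$

where the leftmost inequality is the concavity of $\tanh$ on $[0,\lambda]$. Integrating over $[0,\lambda]$ gives

$$\frac{\lambda G}{2}\;\le\;\ln\cosh\lambda\;\le\;D_t-D_{t+1}\;\le\;\lambda G. \tag{8}$$

Since $\cosh^2\lambda=1/(1-G^2)$, the last two inequalities of (8) are the middle two of (5). The first inequality of (8) implies the first of (5) because $G\le\lambda$, and when doubled it is the last of (5). □

Geometrically, the progress is the area under the graph of $g$. That graph lies in a rectangle of width $\lambda$ and height $G$, above a $\tanh$ curve, which in turn lies above the diagonal of the rectangle. The factor of two in the theorem is the ratio of the rectangle to the triangle under its diagonal.

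The proof also explains the step length, which is obtained in [1] by a separate optimization. The bound $g(s)\ge\tanh(\lambda-s)$ holds for all $s\ge0$, and the strategy stops exactly where this guaranteed rate of descent reaches zero.

It matters that the term $g^2$ is kept in (6). The constant variance bound $1/4$ from Hoeffding's lemma is valid here, but it gives only $D_t-D_{t+1}\ge\lambda G-\lambda^2/8$, and the right side is negative for $G$ near $1$.

We end the section with an application. It was asked in [1, Section IV] whether $\|\hat\theta-\theta^t\|$ decreases strictly from some iteration on. The bound $D_t-D_{t+1}\ge\lambda G/2$ in (8) is just what the usual distance argument for gradient methods requires (compare [8, Theorem 3.1]). Call the basis functions *linearly independent* if $v\cdot\phi$ is almost surely constant under $q^0$ only for $v=0$.

*Corollary 1:* For every $t\ge0$,

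$$\|\hat\theta-\theta^{t+1}\|^2\le\|\hat\theta-\theta^t\|^2-2D_{t+1}. \tag{9}$$

Consequently $D_t\le\|\hat\theta\|^2/(2t)$ for $t\ge1$. If the basis functions are linearly independent, then $\|\hat\theta-\theta^{t+1}\|<\|\hat\theta-\theta^t\|$ whenever $\theta^t\ne\hat\theta$.

*Proof:* By (1), $F$ is convex. If $G=0$, then $\theta^{t+1}=\theta^t$ minimizes $F$, so $D_{t+1}=0$ and (9) holds. Otherwise, convexity and (8) give

$$G\,u\cdot(\hat\theta-\theta^t)\ge D_t\ge D_{t+1}+\frac{\lambda G}{2}.$$

Therefore

$$\|\hat\theta-\theta^t\|^2-\|\hat\theta-\theta^{t+1}\|^2=2\lambda\,u\cdot(\hat\theta-\theta^t)-\lambda^2\ge\frac{2\lambda}{G}D_{t+1}\ge2D_{t+1},$$

which is (9). Summing, and using that $D_t$ is nonincreasing, we get $2tD_t\le\|\hat\theta\|^2$.

Under linear independence, distinct parameters give distinct distributions. So either $D_{t+1}>0$ or $\theta^{t+1}=\hat\theta$. In both cases the distance decreases strictly if $\theta^t\ne\hat\theta$. □

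## IV. Conclusions

All four inequalities of Cesa-Bianchi, Krogh, and Warmuth follow by integrating the pointwise comparison (7). The argument needs only the mean and variance formulas (1), the bound $Z^2\le1$, and basic properties of $\tanh$. It also accounts for the step length, and it implies that the distance to the optimum decreases from the first iteration on. The normalization enters only through (3), and $\hat\theta$ enters Theorem 1 only through (2). Hence the bounds (5) hold for $F(\theta^t)-F(\theta^{t+1})$ even when no maximum likelihood estimate exists.
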